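# On the Deflation of Large Eigenvalues by Cyclic Steepest Descent from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cyclic steepest descent method uses each exact line search stepsize $m$ times in succession. On a strictly convex quadratic it is known to converge superlinearly from almost every point when the Hessian has fewer than $2m$ distinct eigenvalues, as Dai and Fletcher predicted. For larger problems the available bounds are no better than that for steepest descent. We show that the number $2m$ has a meaning in every dimension.

We assume exact arithmetic and a small Gaussian perturbation of the starting point. With high probability, the number of steps needed to reach accuracy $\varepsilon$ is then governed by the condition number $\kappa_r$ that remains when the $r\le 2m-2$ largest distinct eigenvalues are deleted. The dimension enters only through its logarithm, and the sizes of the deleted eigenvalues only through a double logarithm. The latter property fails for $r=2m-1$ when $m\ge2$.

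With cycle lengths $1,2,3,\ldots$ no parameter is needed, and $(r+\kappa_r)^2+\kappa_r\log(1/\varepsilon)$ steps suffice for any $r$, up to logarithmic factors. For eigenvalues that decay like $j^{-a}$, this is polynomially better than the steepest descent bound if $a>1$, and than the Chebyshev bound if $a>3$.

## 1 Introduction

Gradient methods that reuse old stepsizes, such as the Barzilai-Borwein (BB) method [3], are often far quicker than the steepest descent (SD) method on large problems. The theory that accounts for this is mostly confined to problems with very few distinct eigenvalues. Here we analyse one such method with no restriction on the dimension.

We consider the function

$$f(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x+\mathbf b^T\mathbf x, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite. The minimizer is $\mathbf x^*$, the gradient is $\mathbf g=A(\mathbf x-\mathbf x^*)$, and all arithmetic is exact. The distinct eigenvalues of $A$ are $\lambda_1>\cdots>\lambda_q>0$, with $q\ge2$, and we write

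$$\kappa=\lambda_1/\lambda_q,\qquad \kappa_r=\lambda_{r+1}/\lambda_q\quad(0\le r\le q-1). \tag{1.2}$$

The cyclic SD stepsize (CSDS) method of Friedlander, Martínez, Molina and Raydan [6] proceeds in cycles. Cycle $k$ starts from a point $\mathbf x^{(k)}$, computes the SD stepsize $1/\mu_k$ there, and takes $m_k$ gradient steps with that stepsize. Thus

$$\mu_k=\frac{\mathbf g^{(k)T}A\mathbf g^{(k)}}{\mathbf g^{(k)T}\mathbf g^{(k)}},\qquad \mathbf g^{(k+1)}=(I-A/\mu_k)^{m_k}\,\mathbf g^{(k)}. \tag{1.3}$$

Superscripts count cycles, and the first $k$ cycles take $N_k=m_0+\cdots+m_{k-1}$ steps. The lengths $m_k$ are prescribed in advance. Usually they all equal some $m$, with $m=1$ giving the SD method and $m=2$ the Alternate Step (AS) method [4, 12]. We shall also use $m_k=k+1$.

The SD method converges linearly, and may need of order $\kappa\log(1/\varepsilon)$ steps to reduce the error by a factor $\varepsilon$ (see Akaike [1]). The CSDS method is $R$-linearly convergent [4], but its worst case is no better. If $\mathbf g^{(0)}$ consists of two components of equal norm in the extreme eigenspaces, then every step reduces the error by exactly $(\kappa-1)/(\kappa+1)$; see also [11]. For the BB method, Li and Sun [10] obtain the factor $1-1/\kappa$, and Yang and Yuan [14] show that $(\kappa-1)/(\kappa+1)$ is the sharp worst-case asymptotic factor. An explanation of the observed speed must therefore concern typical starting points.

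Dai and Fletcher [5] studied the logarithms of the eigencomponents in (1.3). From a simplified recurrence and from computation they found a transition from superlinear to linear convergence at $q=2m$. Gu [8] has recently proved that, for $q<2m$, convergence is indeed doubly exponential from almost every point. He has also suggested, for related methods, that such small-scale behaviour may help on large problems by reducing a group of dominant components together [9].

One obstacle to a proof is that each long step amplifies the dominant components again. An idealized model of this rebound takes exponentially many phases in the number of separated eigenvalues [15]. Cycles of stepsizes that are designed from known spectral intervals can exploit a gap in the spectrum [7], but (1.3) is given no such information. For $q>2m$ we are not aware of a published bound for (1.3) that improves on the order $\kappa$.

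To exclude exceptional points we perturb an arbitrary initial guess $\bar{\mathbf x}$, in the manner of smoothed analysis [13]:

$$\mathbf x^{(0)}=\bar{\mathbf x}+\sigma\mathbf z,\qquad \mathbf z\sim\mathcal N(0,I),\qquad \|\bar{\mathbf x}-\mathbf x^*\|\le R\sigma. \tag{1.4}$$

Nothing is random after this. The bounds depend on $R$ only logarithmically, so the perturbation may be very small. The method is not monotone, so we say that *accuracy $\varepsilon$ is attained within $k$ cycles* if

$$\|\mathbf x^{(t)}-\mathbf x^*\|\le\varepsilon\|\mathbf x^{(0)}-\mathbf x^*\|\quad\text{for some }t\le k. \tag{1.5}$$

Our main result, Theorem 4.1, bounds the work in terms of $\kappa_r$ for any $r\le2m-2$. For example, with $m=r+1$, accuracy $\varepsilon$ is attained with probability at least $1-\delta$ in

$$\tilde O\big(m(m+\kappa_r)+\kappa_r\log(1/\varepsilon)\big) \tag{1.6}$$

steps. The symbol $\tilde O$ hides a fixed power of $\log\big(nm\kappa_r(1+R)\,\delta^{-1}\log(\kappa/\varepsilon)\big)$. Nothing is assumed about the gaps between the eigenvalues.

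This insensitivity to large eigenvalues is a familiar virtue of the conjugate gradient method, which needs $r+O(\sqrt{\kappa_r}\log(1/\varepsilon))$ iterations in the energy norm [2]. The CSDS method obtains it, at a higher price, while remembering only one stepsize. Unlike an asymptotic rate, (1.6) is informative when the number of steps is much smaller than $n$.

The plan of the paper is as follows. Section 2 recalls from [8] that a cycle expands volume by the factor $2m-1$ in logarithmic coordinates, and turns this into probability estimates that are useful for large $n$. Section 3 shows that short steps alone cannot absorb this expansion, so that long steps must be frequent. Section 4 converts long steps into progress and gives the bounds for fixed and for increasing cycle lengths. Section 5 shows that $2m-2$ cannot be increased, and Section 6 discusses what remains open.

## 2 The CSDS method in Logarithmic Coordinates

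The method is invariant under translation and scaling, so we take $\mathbf x^*=\mathbf 0$ and $\sigma=1$. Throughout, $\varepsilon,\delta\in(0,\frac12]$, and constants implied by $O(\cdot)$ are absolute unless we say otherwise.

Let $\mathbf x_i$ and $\mathbf g_i=\lambda_i\mathbf x_i$ be the projections of $\mathbf x$ and $\mathbf g$ on the eigenspace of $\lambda_i$, whose dimension is $n_i$. Following [5] we use logarithms, and define

$$p_i=\log\|\mathbf x_i\|,\qquad w_i=\frac{\|\mathbf g_i\|^2}{\|\mathbf g\|^2}=\frac{\lambda_i^2e^{2p_i}}{\sum_j\lambda_j^2e^{2p_j}},\qquad \mu(\mathbf p)=\sum_iw_i\lambda_i. \tag{2.1}$$

A cycle of length $m$ is then the map

$$T_m(\mathbf p)=\mathbf p+m\,\boldsymbol\ell(\mu(\mathbf p)),\qquad \ell_i(\mu)=\log|1-\lambda_i/\mu|. \tag{2.2}$$

We refer to the interval $(\lambda_{j+1},\lambda_j)$ as *gap $j$*. The next lemma is due to Gu [8, Lemma 5.1], who states it for ratios of components. We include the short proof in the present coordinates.

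**Lemma 2.1** *On the set where $\mu(\mathbf p)$ lies in a given gap, $T_m$ is smooth and one-to-one, with Jacobian determinant $1-2m$.*

**Proof** We have $\partial\mu/\partial p_i=2w_i(\lambda_i-\mu)$ and $\ell_i'(\mu)=1/(\mu-\lambda_i)-1/\mu$. The derivative of $T_m$ is a rank one change to the identity. Since $\sum_iw_i(\lambda_i-\mu)=0$, its determinant is $1+2m\sum_iw_i(\lambda_i-\mu)\ell_i'(\mu)=1-2m$.

If $\mathbf p'=T_m(\mathbf p)$, then $\mu=\mu(\mathbf p)$ satisfies

$$\sum_i\lambda_i^2e^{2p_i'}(\lambda_i-\mu)^{1-2m}=0.$$

The left side is strictly increasing in $\mu$ on each gap. Hence $\mathbf p'$ and the gap determine $\mu$, and therefore $\mathbf p$. *q.e.d.*

The set on which $\mu(\mathbf p)$ is an eigenvalue is null, and by Lemma 2.1 so are its preimages. We may therefore assume that every $\mu_t$ lies in a gap. The total displacement after $k$ cycles is

$$\mathbf h^{(k)}=\mathbf p^{(k)}-\mathbf p^{(0)}=\sum_{t<k}m_t\,\boldsymbol\ell(\mu_t). \tag{2.3}$$

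An estimate of volumes in all $q$ coordinates would lose a factor exponential in $q$. We avoid this by comparing the density of $\mathbf p^{(0)}$ with its own translates. That density is

$$\varphi(\mathbf p)=(2\pi)^{-n/2}\int\exp\Big(\sum_in_ip_i-\tfrac12\Big\|\sum_ie^{p_i}\boldsymbol\omega_i-\bar{\mathbf x}\Big\|^2\Big)\,d\boldsymbol\omega,$$

where $\boldsymbol\omega_i$ ranges over the unit sphere of the $i$th eigenspace. Put

$$B=R+2\sqrt{n/\delta},\qquad \eta=\frac1{2n+12B^2},\qquad \mathcal B=\Big\{\mathbf p:\sum_ie^{2p_i}\le B^2\Big\}. \tag{2.4}$$

Markov's inequality for $\|\mathbf z\|^2$ shows that $\mathbf p^{(0)}\in\mathcal B$ with probability at least $1-\delta/4$.

The derivative of the exponent in $\varphi$ along a vector $\mathbf h$ is at most $\|\mathbf h\|_\infty(n+\|\mathbf x\|\,\|\mathbf x-\bar{\mathbf x}\|)$ in modulus, where $\mathbf x=\sum_ie^{p_i}\boldsymbol\omega_i$. Within distance $2\eta$ of $\mathcal B$ in the maximum norm we have $\|\mathbf x\|\le2B$ and $\|\mathbf x-\bar{\mathbf x}\|\le3B$. It follows that

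$$\varphi(\mathbf p)\le e\,\varphi(\mathbf p+\mathbf h)\qquad\text{if }\mathbf p\in\mathcal B\text{ and }\|\mathbf h\|_\infty\le2\eta. \tag{2.5}$$

By a *cell of order $k$* we mean a measurable set of initial vectors $\mathbf p^{(0)}\in\mathcal B$ on which each of $\mu_0,\ldots,\mu_{k-1}$ stays in a fixed gap, and each coordinate of $\mathbf h^{(k)}$ varies by at most $\eta$.

**Lemma 2.2** *A cell $\mathcal C$ of order $k$ has probability at most $e\big/\prod_{t<k}(2m_t-1)$. Moreover, if $i\ne l$ and $0<\zeta\le\frac12$, then the part of $\mathcal C$ on which*

$$|\mu_k-\lambda_i|\le\zeta\,w_l^{(k)}|\lambda_l-\lambda_i| \tag{2.6}$$

*has probability at most $3\zeta/\eta$.*

**Proof** Let $\bar{\mathbf h}$ be one of the values of $\mathbf h^{(k)}$ on $\mathcal C$, and define $S(\mathbf p^{(0)})=\mathbf p^{(k)}-\bar{\mathbf h}$. By Lemma 2.1, $S$ is one-to-one on $\mathcal C$, and its Jacobian has modulus $D=\prod_{t<k}(2m_t-1)$. It moves each point of $\mathcal C$ by at most $\eta$ in the maximum norm. For measurable $E\subset\mathcal C$ and $\|\mathbf v\|_\infty\le\eta$, inequality (2.5) therefore gives

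$$\Pr(E)\le e\int_E\varphi(S(\mathbf p)+\mathbf v)\,d\mathbf p=\frac eD\int_{S(E)+\mathbf v}\varphi. \tag{2.7}$$

The first assertion follows because $\int\varphi=1$.

Now let $E$ be the part on which (2.6) holds. By (2.1), that condition has the form $|1+c\exp(-2p_l^{(k)})|\le\zeta$, where $c$ depends only on the other coordinates of $\mathbf p^{(k)}$. So every line parallel to the $l$th axis meets $S(E)$ in a set of length at most $\frac12\log\frac{1+\zeta}{1-\zeta}\le2\zeta$.

We average (2.7) over the vectors $\mathbf v$ on this axis with $\|\mathbf v\|_\infty\le\eta$. Any given point belongs to $S(E)+\mathbf v$ for a fraction at most $\zeta/\eta$ of these vectors. Hence $\Pr(E)\le e\zeta/\eta$. *q.e.d.*

To count cells we must control how closely $\mu_t$ approaches the singularities of $\boldsymbol\ell$. Fix $k\ge1$ and $\Lambda\ge1$, and write $N=N_k$. We call $\mu$ *separated* if $|\mu-\lambda_i|\ge\lambda_1e^{-\Lambda}$ for all $i$. In gap $j$ we use the parameter

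$$\tau=\log\frac{\mu-\lambda_{j+1}}{\lambda_j-\mu}.$$

Separated values have $|\tau|\le\Lambda$. The derivative $d\mu/d\tau$ is at most the distance from $\mu$ to the nearer end of the gap, so that

$$\|d\boldsymbol\ell/d\tau\|_\infty\le2. \tag{2.8}$$

Cutting $[-\Lambda,\Lambda]$ into equal parts of length at most $\eta/(8N)$, we divide the separated values into at most

$$Y=17nN\Lambda/\eta \tag{2.9}$$

*pieces*. Each piece lies in one gap, and on it every $\ell_i$ varies by at most $\eta/(4N)$.

**Lemma 2.3** *Let $\zeta=Y^{-k-2}$. Outside a subset of $\mathcal B$ of probability at most $\delta/4$, every $\mathbf p^{(0)}\in\mathcal B$ has the following property. If $t<k$ and $\mu_0,\ldots,\mu_{t-1}$ are separated, then*

$$|\mu_t-\lambda_i|>\zeta\,w_l^{(t)}|\lambda_l-\lambda_i|\qquad\text{for all }i\ne l. \tag{2.10}$$

**Proof** Specifying the pieces that contain $\mu_0,\ldots,\mu_{t-1}$ defines a cell of order $t$, and there are at most $Y^t$ such cells. We sum the second bound of Lemma 2.2 over these cells and over $t$, $i$ and $l$. The total is at most $3kn^2Y^k\zeta/\eta=3kn^2/(\eta Y^2)\le\eta\le\delta/4$. *q.e.d.*

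The weights in (2.10) can be extremely small. However, the weight of the smallest eigenvalue can be bounded below for as long as the problem remains unsolved. Put

$$Q=\frac{nN(1+R)\log(\kappa/\varepsilon)}{\delta},\qquad L=\log Q. \tag{2.11}$$

Then $L>1$. Each of $n$, $N$, $1+R$, $1/\delta$ and $\log(\kappa/\varepsilon)$ is at most $Q$, and so $B\le3Q$ and $1/\eta\le110Q^2$.

**Lemma 2.4** *Let $\Lambda=C_1Q^3$, where $C_1$ is a sufficiently large absolute constant, so that $\log Y=O(L)$. With probability at least $1-3\delta/4$, we have $\mathbf p^{(0)}\in\mathcal B$, and either accuracy $\varepsilon$ is attained within $k$ cycles or $\mu_0,\ldots,\mu_{k-1}$ are all separated.*

**Proof** With the stated probability, $\mathbf p^{(0)}$ lies in $\mathcal B$, has the property of Lemma 2.3, and satisfies $\|\mathbf x_q^{(0)}\|\ge\delta/4$. Assume this, and suppose that accuracy $\varepsilon$ is not attained.

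We always have $|1-\lambda_i/\mu_t|\le\kappa$, and also

$$\sum_iw_i^{(t)}(\lambda_i-\mu_t)^2\le\sum_iw_i^{(t)}(\lambda_i-\lambda_q)^2\le\lambda_1(\mu_t-\lambda_q).$$

Using the second bound for the first step of cycle $t$, and the first bound for all other steps, we obtain

$$\|\mathbf x^{(t+1)}\|^2\le\kappa^{2N+1}\,\frac{\mu_t-\lambda_q}{\lambda_q}\,\|\mathbf x^{(0)}\|^2,\qquad t<k.$$

Hence $\mu_t\ge(1+\xi)\lambda_q$ for all $t<k$, where $\xi=\varepsilon^2\kappa^{-2N-1}$. Each step thus multiplies $\|\mathbf g_q\|$ by at least $\xi/2$, so that

$$w_q^{(t)}\ge w_*:=\Big(\frac{\delta}{4\kappa B}\Big)^2\Big(\frac{\xi}{2\kappa}\Big)^{2N}.$$

Suppose inductively that $t<k$ and that $\mu_0,\ldots,\mu_{t-1}$ are separated. If $\lambda_i-\lambda_q\le\xi\lambda_q/2$, then $|\mu_t-\lambda_i|\ge\xi\lambda_q/2$. Otherwise (2.10) with $l=q$ gives $|\mu_t-\lambda_i|\ge\zeta w_*\xi\lambda_q/2$. Therefore $\mu_t$ is separated provided that

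$$\Lambda\ge\log\frac{2\kappa}{\zeta w_*\xi}=(k+2)\log Y+O(Q^3).$$

The right side is $O(Q\log(C_1Q)+Q^3)$, so this holds if $C_1$ is large enough. *q.e.d.*

## 3 The Frequency of Long Steps

Fix $r$ with $0\le r\le q-1$, and put $\theta=\lambda_{r+1}$. We call cycle $t$ *low* if $\mu_t\le2\theta$, and *high* otherwise. Low cycles take the long steps that would be appropriate if the $r$ largest eigenvalues were absent.

In a high cycle $\mu_t$ has only $r$ gaps available, whereas volume expands by $2m_t-1$. Furthermore, the components belonging to $\lambda_{r+1},\ldots,\lambda_q$, however numerous, are affected by the high cycles essentially only through a few moments of the stepsizes. Trajectories with few low cycles therefore occupy too few cells to be probable.

**Theorem 3.1** *There is an absolute constant $C_0$ with the following property. Let $\mathbf x^{(0)}$ be given by (1.4), let $W\ge0$ be an integer, let $L$ be given by (2.11), and assume that*

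$$\sum_{t<k}\log\frac{4m_t-2}{2r+1}\ \ge\ C_0L\,(W+r+L). \tag{3.1}$$

*Then, with probability at least $1-\delta$, either accuracy $\varepsilon$ is attained within $k$ cycles, or more than $W$ of these cycles are low.*

**Proof** Take $\Lambda$ as in Lemma 2.4. Let $E$ be the part of $\mathcal B$ on which $\mu_0,\ldots,\mu_{k-1}$ are separated and at most $W$ of the cycles are low. By Lemma 2.4 it suffices to prove that $\Pr(E)\le\delta/4$. We divide $E$ into cells in three stages.

*Stage 1: the itinerary.* We label each high cycle by its gap, which is one of gaps $1,\ldots,r$, and each low cycle by its piece. To count the sequences of labels, give weight $1$ to a high label and weight $1/(2Y)$ to a low label, and multiply weights along a sequence. The total weight of all sequences is at most $(r+\frac12)^k$, and each sequence arising in $E$ has weight at least $(2Y)^{-W}$. So at most

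$$(r+\tfrac12)^k(2Y)^W \tag{3.2}$$

sequences arise. Fix one of them. The contribution of the low cycles to each coordinate of (2.3) then varies by at most $\eta/4$.

*Stage 2: the coordinates $i\le r$.* By (2.8), the contribution of the high cycles to $h_i^{(k)}$ lies in a fixed interval of length $4N\Lambda$. We locate it in a subinterval of length at most $\eta/2$. This needs at most $Y$ choices for each $i$, and $Y^r$ in all.

*Stage 3: the coordinates $i>r$.* In a high cycle $\lambda_i/\mu_t\le\theta/\mu_t<\frac12$. The contribution of the high cycles to $h_i^{(k)}$ is therefore

$$-\sum_{j\ge1}\frac{c_j}{j}\Big(\frac{\lambda_i}{\theta}\Big)^j,\qquad c_j=\sum_{t\ \mathrm{high}}m_t\Big(\frac\theta{\mu_t}\Big)^j\in[0,N2^{-j}]. \tag{3.3}$$

The moments $c_j$ do not depend on $i$. Let $J=\lceil\log_2(4N/\eta)\rceil$, so that $J=O(L)$ and $J\le\Lambda$. The terms with $j>J$ have a sum that lies in a fixed interval of length $\eta/4$. We locate each of $c_1,\ldots,c_J$ in an interval of length at most $\eta/(2J)$, which needs at most $\lceil NJ/\eta\rceil\le Y$ choices for each. After these choices, (3.3) varies by at most $3\eta/4$ for all $i>r$ at once.

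Each set produced by the three stages is a cell of order $k$, and there are at most $(r+\frac12)^k(2Y)^{W+r+J}$ of them. Lemma 2.2 gives

$$\Pr(E)\le e\,(2Y)^{W+r+J}\prod_{t<k}\frac{2r+1}{4m_t-2}.$$

Since $\log(2Y)$, $J$ and $\log(4e/\delta)$ are all $O(L)$, condition (3.1) makes this at most $\delta/4$ when $C_0$ is large enough. *q.e.d.*

## 4 The Rate of Convergence

A low cycle may increase the gradient norm enormously, so we need a different measure of progress. For $m=2$, Raydan and Svaiter [12] proved that the error decreases in a suitable weighted norm. We use a weighted norm of this kind, but restrict it to the lower part of the spectrum, so that the large eigenvalues do not enter. Given $s\ge2$ and a level $\bar\lambda\ge\lambda_q$, let

$$V_t=\sum_{\lambda_i\le\bar\lambda}\lambda_i^{-s}\|\mathbf g_i^{(t)}\|^2. \tag{4.1}$$

**Lemma 4.1** *Let $m=m_t$, $s\ge4m-2$ and $\chi_s=\sup_{u\ge1}(u-1)^{2m-1}u^{-s}$. Then, for any nonzero $\mathbf g^{(t)}$,*

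$$V_{t+1}\le\min\Big\{e^{-2m\lambda_q/\mu_t},\ (1-\lambda_q/\mu_t)^{2m}+\chi_s\Big\}\,V_t. \tag{4.2}$$

**Proof** Put $d=2m-1$ and $\psi(u)=(1-u)^{2m}+\chi_s(1-u)u^s$. By definition,

$$(1-u)^{2m}u^{-s}\le\chi_s(u-1)\quad(u\ge1),$$

$$(1-u)^{2m}u^{-s}=\chi_s(u-1)+\psi(u)u^{-s}\quad(0<u<1).$$

We set $u=u_i=\lambda_i/\mu_t$, multiply by $\mu_t^{-s}\|\mathbf g_i^{(t)}\|^2$, and sum over $\lambda_i\le\bar\lambda$. Deleting the largest eigenvalues cannot increase a Rayleigh quotient, so $\sum_{\lambda_i\le\bar\lambda}(u_i-1)\|\mathbf g_i^{(t)}\|^2\le0$. Hence

$$V_{t+1}\le V_t\max\{\psi(u):\lambda_q/\mu_t\le u\le1\}.$$

The second bound in (4.2) is now immediate. For the first, $s\ge2d$ and $(u-1)/u^2\le\frac14$ imply that $\chi_s\le4^{-d}$. Thus for $0<u\le1$,

$$\psi(u)\le(1-u)\big[(1-u)^d+(u^2/4)^d\big]\le(1-u)(1-u/2)^{2d}\le e^{-2mu}.$$

*q.e.d.*

**Lemma 4.2** *Suppose that the first $k$ cycles have lengths at most $\bar m$. If one of them is low, and is preceded by low cycles containing in all at least*

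$$M=\kappa_r\big(4\bar m\log(4\kappa_r)+2\log(1/\varepsilon)\big) \tag{4.3}$$

*steps, then accuracy $\varepsilon$ is attained within $k$ cycles.*

**Proof** Let the low cycle in question be cycle $t$, and take $\bar\lambda=4\theta$ and $s=4\bar m-2$. By Lemma 4.1, $V$ never increases, and a low cycle of length $m$ multiplies it by at most $e^{-m/\kappa_r}$. So

$$V_t\le e^{-M/\kappa_r}V_0\le e^{-M/\kappa_r}\lambda_q^{2-s}\|\mathbf x^{(0)}\|^2.$$

Because $\mu_t\le2\theta$, the eigenvalues above $4\theta$ carry at most half of the weight in $\mathbf g^{(t)}$. Hence $\lambda_q^2\|\mathbf x^{(t)}\|^2\le\|\mathbf g^{(t)}\|^2\le2(4\theta)^sV_t$, and

$$\|\mathbf x^{(t)}\|^2\le2(4\kappa_r)^se^{-M/\kappa_r}\|\mathbf x^{(0)}\|^2\le\varepsilon^2\|\mathbf x^{(0)}\|^2.$$

*q.e.d.*

We can now prove the main result.

**Theorem 4.1** *Apply the CSDS method with constant cycle length $m$ to (1.1), starting from (1.4). Let $0\le r\le\min(2m-2,\,q-1)$ and $\varepsilon,\delta\in(0,\frac12]$, and put*

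$$\beta=\log\frac{4m-2}{2r+1},\qquad L_r=\log\frac{nm\kappa_r(1+R)\log(\kappa/\varepsilon)}{\delta}. \tag{4.4}$$

*With probability at least $1-\delta$, accuracy $\varepsilon$ is attained in*

$$O\Big(\frac{L_r}{\beta}\Big[m\big(r+L_r+\kappa_r\log(4\kappa_r)\big)+\kappa_r\log\frac1\varepsilon\Big]\Big) \tag{4.5}$$

*steps. The implied constant is absolute.*

**Proof** Let $W=\lceil M/m\rceil$, with $\bar m=m$ in (4.3). For a constant $C\ge1$, take

$$k=\lceil C\beta^{-1}L_r(W+r+L_r)\rceil.$$

Since $r\le2m-2$, we have $\beta\ge1/(4m)$. Each of $\beta^{-1}$, $W$, $r$ and $L_r$ is thus at most $e^{O(L_r)}$, and so

$$L\le L_r+\log k=O((1+\log C)L_r).$$

The left side of (3.1) is at least $CL_r(W+r+L_r)$. The right side is $O((1+\log C)^2)\,L_r(W+r+L_r)$. Hence (3.1) holds for a sufficiently large absolute $C$.

By Theorem 3.1, with probability at least $1-\delta$, either the accuracy is attained or there are at least $W+1$ low cycles. In the second case Lemma 4.2 applies. Finally $\beta=O(L_r)$, so rounding $k$ upwards costs only a constant factor, and $mk$ is bounded by (4.5). *q.e.d.*

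The choice $m=r+1$ gives $\beta=\log2$ and the bound (1.6). For the AS method we may take $r=2$ and $\beta=\log(6/5)$. That method therefore needs $\tilde O(\kappa_2\log(1/\varepsilon))$ steps, with $\lambda_1$ and $\lambda_2$ entering only through $\log\log(\kappa/\varepsilon)$.

The best $m$ depends on the spectrum, which is usually unknown. Lengthening each cycle by one step removes the need to choose it.

**Theorem 4.2** *Apply the CSDS method with $m_t=t+1$ to (1.1), starting from (1.4). Let $0\le r\le q-1$ be arbitrary, let $\varepsilon,\delta\in(0,\frac12]$, and define $L_r$ by (4.4) with the factor $m$ omitted. With probability at least $1-\delta$, accuracy $\varepsilon$ is attained within*

$$k=O\Big(L_r\,r+L_r^2\,\kappa_r\log(4\kappa_r)+L_r\sqrt{\kappa_r\log(1/\varepsilon)}\Big) \tag{4.6}$$

*cycles, and hence in $\tilde O\big((r+\kappa_r)^2+\kappa_r\log(1/\varepsilon)\big)$ steps.*

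**Proof** Let $k$ be $C$ times the expression inside $O(\cdot)$ in (4.6), rounded upwards. Since $N_k\le k^2$, we again have $L=O((1+\log C)L_r)$. For large $C$ we have $k\ge e^2(r+\frac12)$. Since $\prod_{t<k}(2t+1)\ge k!\ge(k/e)^k$, the left side of (3.1) is then at least $k$.

Take $\bar m=k$ in (4.3) and $W=\lceil\sqrt{2M}\,\rceil$. Any $W$ different cycles contain at least $W^2/2\ge M$ steps. By the choice of $k$,

$$L_rW=O(k/\sqrt C),\qquad L_r\,r\le k/C,\qquad L_r^2\le k/C.$$

The right side of (3.1) is therefore $O\big((1+\log C)^2k/\sqrt C\big)$, which is at most $k$ for large $C$. Theorem 3.1 and Lemma 4.2 complete the proof. *q.e.d.*

The method of Theorem 4.2 does not involve $r$, so we may use whichever $r$ gives the best bound. As an illustration, suppose that

$$\lambda_j\le\lambda_q+\lambda_1j^{-a},\qquad j=1,\ldots,q, \tag{4.7}$$

as is typical of regularized integral equations and kernel regression. Taking $r+1=\min(q,\lceil\kappa^{1/(1+a)}\rceil)$ gives $\kappa_r\le1+\kappa^{1/(1+a)}$. The number of steps is then

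$$\tilde O\big(\kappa^{2/(1+a)}+\kappa^{1/(1+a)}\log(1/\varepsilon)\big). \tag{4.8}$$

For $a>1$ both exponents are smaller than the exponent $1$ in the SD bound. For $a>3$ both are smaller than the exponent $\frac12$ in the bound for the Chebyshev iteration on $[\lambda_q,\lambda_1]$.

If instead $\lambda_j\le\lambda_q+\lambda_1e^{-a(j-1)}$ with $a>0$, we take $r=\min(q-1,\lceil a^{-1}\log\kappa\rceil)$. Then $\kappa_r\le2$, and $\tilde O(a^{-2}\log^2\kappa+\log(1/\varepsilon))$ steps suffice.

In the asymptotic rate, the dependence on the large eigenvalues disappears altogether.

**Theorem 4.3** *Let $m$, $r$ and $\beta$ be as in Theorem 4.1. For Lebesgue almost every starting point,*

$$\limsup_{k\to\infty}\|\mathbf g^{(k)}\|^{1/(mk)}\le\Big(1-\frac1{\kappa_r}\Big)^{\beta/\log(2q)}. \tag{4.9}$$

**Proof** It suffices to take $\mathbf x^{(0)}=\mathbf z$. Fix $0<\vartheta<\beta/\log(2q)$. For each $k\ge2$ we apply Lemma 2.4 with $\varepsilon=e^{-k^2}$ and $\delta=k^{-2}$. For fixed $A$ and $m$, the number $Y$ is then bounded by a polynomial in $k$.

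Consider the part of $\mathcal B$ on which $\mu_0,\ldots,\mu_{k-1}$ are separated and at most $\vartheta k$ of them are below $\lambda_{r+1}$. The argument for (3.2) shows that at most $(r+\frac12)^k(2q)^{\vartheta k}$ sequences of gaps arise. Applying Stage 2 to all cycles and all $q$ coordinates divides the set for each sequence into at most $Y^q$ cells. By Lemma 2.2, this part of $\mathcal B$ has probability at most

$$eY^q\exp\big(-k(\beta-\vartheta\log(2q))\big),$$

which is summable in $k$.

By the Borel-Cantelli lemma, almost surely one of two alternatives holds for each large $k$. The first is that accuracy $e^{-k^2}$ is attained within $k$ cycles, in which case $\|\mathbf x^{(k)}\|\le\kappa^{mk}e^{-k^2}\|\mathbf x^{(0)}\|$. The second is that more than $\vartheta k$ of the $\mu_t$ are below $\lambda_{r+1}$. In that case Lemma 4.1, with $\bar\lambda=\lambda_1$ and $s$ large, gives

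$$V_k\le\big((1-1/\kappa_r)^{2m}+\chi_s\big)^{\vartheta k}V_0.$$

For fixed $s$, the quantity $V_k^{1/2}$ is a norm of $\mathbf g^{(k)}$. The left side of (4.9) is therefore at most $\big((1-1/\kappa_r)^{2m}+\chi_s\big)^{\vartheta/(2m)}$. We now let $s\to\infty$, so that $\chi_s\to0$, and let $\vartheta$ increase to $\beta/\log(2q)$ along a sequence. *q.e.d.*

When $q<2m$ we may take $r=q-1$, and the right side of (4.9) is zero. The superlinear regime of [5, 8] is thus the special case in which all eigenvalues but one are deleted.

## 5 The Transition at $2m$

We now show that the restriction $r\le2m-2$ belongs to the method and not to the proof. In this section the cycle length $m$ is constant. Put $a_i=(\lambda_i-\lambda_q)/(\lambda_1-\lambda_q)$, and let $2c$ be the least distance between two of the $a_i$. Define

$$\bar a_t=\sum_iw_i^{(t)}a_i,\qquad Z_t=\sum_iw_i^{(t)}(a_i-\bar a_t)^{2m},\qquad v_t=1-\max_iw_i^{(t)}.$$

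We measure the spread of the components by

$$\Phi_t=-\sum_i\log w_i^{(t)},$$

which is a counterpart of the function $\Phi$ that Dai and Fletcher [5] use for their simplified method. Since $w_i^{(t+1)}=w_i^{(t)}(a_i-\bar a_t)^{2m}/Z_t$, we have

$$\Phi_{t+1}-\Phi_t=q\log Z_t-2m\sum_i\log|a_i-\bar a_t|. \tag{5.1}$$

All but at most one of the numbers $|a_i-\bar a_t|$ are at least $c$. Also $Z_t$ is at most the variance of the $a_i$ under the weights $w_i^{(t)}$, and this variance is at most $v_t$. Hence

$$c^{2m}v_t\le Z_t\le v_t. \tag{5.2}$$

It follows from (5.1) that

$$\Phi_{t+1}-\Phi_t\le(q-2m)\log v_t+2m\log\frac{v_t}{\min_i|a_i-\bar a_t|}+O(1), \tag{5.3}$$

where implied constants may now depend on $m$ and the $a_i$. The first term changes sign at $q=2m$. The second measures cancellation in the Rayleigh quotient, which is absent from the simplified method and is controlled by Lemma 2.3.

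**Theorem 5.1** *Fix $m\ge2$, $n\ge2m$, numbers $1=a_1>\cdots>a_n=0$, and $0<\gamma<\frac12$. Let $A=\mathrm{diag}(1+Ka_i)$ and $\mathbf x^{(0)}=\mathbf x^*+\mathbf z$. With probability tending to one as $K\to\infty$, every iterate in the first $\lfloor(\log K)^\gamma\rfloor$ cycles is at distance at least $\frac12|z_n|$ from $\mathbf x^*$.*

**Proof** Fix $\delta$, on which the constants may also depend. We apply Lemma 2.3 with $k=\lfloor(\log K)^\gamma\rfloor$ and $\Lambda=\log(1+K)$. A value $\mu$ is then separated when its distance from the spectrum is at least $1$, and $\log(1/\zeta)=O(k\log\log K)$.

With probability at least $1-2\delta$, the initial vector lies in $\mathcal B$, has the property of Lemma 2.3, and satisfies $|z_i|\ge\delta/n$ for all $i$. In this event $\Phi_0=2\log K+O(1)$.

Suppose inductively that $t<k$ and that $\mu_0,\ldots,\mu_{t-1}$ are separated. For any $j\le t$ and any $i$, some $l\ne i$ has $w_l^{(j)}\ge v_j/n$. So (2.10) gives

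$$\min_i|a_i-\bar a_j|\ge c\,\zeta v_j/n,\qquad j\le t. \tag{5.4}$$

The first term of (5.3) is not positive, since $q=n\ge2m$. Summing (5.3), we obtain

$$\Phi_t\le\Phi_0+O(k^2\log\log K)=(2+o(1))\log K.$$

At least $n-1\ge3$ of the weights are at most $v_t$, so $v_t\ge e^{-\Phi_t/3}\ge K^{-2/3-o(1)}$. By (5.4), the distance from $\mu_t$ to the spectrum is at least $K^{1/3-o(1)}$, uniformly in $t$. For large $K$ this shows that $\mu_t$ is separated, which completes the induction.

It also shows that $\mu_t\ge K^{1/4}$ for all $t<k$. During these cycles the last component of the error is therefore multiplied by a factor of at least $(1-K^{-1/4})^{mk}$, which tends to one. Since $\delta$ was arbitrary, the theorem follows. *q.e.d.*

To see the transition, use these matrices with $m$ and a sufficiently small $\varepsilon$ held fixed. There are $r=n-1$ eigenvalues of order $K$, and $\kappa_r=1$. If $r=2m-2$, then Theorem 4.1 shows that $O((\log\log K)^2)$ steps suffice with probability at least $\frac34$. If $r=2m-1$, then for large $K$ more than $(\log K)^\gamma$ steps are needed with probability at least $\frac34$.

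The same inequality shows that $m$-step $Q$-superlinear convergence, the notion used in [5], does not persist beyond the transition.

**Theorem 5.2** *Let $q>2m$. Assume that $\mathbf g^{(0)}$ has a nonzero component in every eigenspace and that no $\mu_t$ is an eigenvalue, as is the case for almost every starting point. Then $\|\mathbf g^{(t+1)}\|/\|\mathbf g^{(t)}\|$ does not tend to zero.*

**Proof** The square of this ratio is $((\lambda_1-\lambda_q)/\mu_t)^{2m}Z_t$. If it tends to zero, then $v_t\to0$ by (5.2). For large $t$, let $i$ be the index of the largest weight $w_i^{(t)}$, so that $|a_i-\bar a_t|\le v_t$. By (5.2),

$$w_i^{(t+1)}\le c^{-2m}v_t^{2m-1},\qquad w_j^{(t+1)}\ge c^{2m}w_j^{(t)}/v_t\quad(j\ne i).$$

The largest weight at time $t+1$ therefore has an index $l\ne i$, and $w_j^{(t)}\le c^{-2m}v_{t+1}v_t=o(v_t)$ for $j\ne i,l$. Hence $w_l^{(t)}=(1-o(1))v_t$, and so $|a_i-\bar a_t|\ge cv_t$ for large $t$.

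The second term of (5.3) is thus bounded above, and $\Phi_{t+1}-\Phi_t\to-\infty$. This contradicts $\Phi_t\ge0$. *q.e.d.*

## 6 Discussion

The transition observed by Dai and Fletcher limits the dimension in which the CSDS method converges superlinearly. The results above give it a second interpretation, which applies to large problems: $2m-2$ is the number of large eigenvalues whose size has almost no effect on the work from a random start. The effect does not have to await the asymptotic regime, since the bounds (4.5) and (4.6) depend only logarithmically on $n$.

The results have definite limits. They give no improvement when $\kappa_r$ is comparable with $\kappa$ for all moderate $r$, as happens for an evenly filled spectrum or when only the smallest eigenvalues are isolated. We do not know whether the dependence on $\kappa_r$ is sharp, or whether the product $m\kappa_r$ in (4.5) is needed. The proof relies on the constant Jacobian in Lemma 2.1, so it does not cover the BB method. Theorem 5.2 excludes only $m$-step $Q$-superlinear convergence. We have not proved that convergence is no better than $R$-linear from almost every point when $q>2m$.

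Finally, the assumption of exact arithmetic matters when cycles are long. A low cycle can amplify a large eigencomponent by nearly $\kappa^m$, and rounding errors made at that stage contaminate the small components on which Lemma 4.1 depends. This accords with the experience reported in [5] that values of $m$ beyond three or four bring little benefit. It would be of interest to know what precision is needed to realize (4.8), and whether a safeguard on the growth of the gradient can preserve it.
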